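\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{method}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}

\title{Nested Stochastic Approximation in an Arbitrary Norm:\\ The Rate $N^{-1/2}$ without Tracking the Inner Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a smooth nonconvex composition $f(g(x))$ over a closed convex set, using noisy values of $g$ and noisy derivatives of both functions. Ghadimi, Ruszczy\'nski, and Wang proved that $\Oc(\varepsilon^{-2})$ samples yield an $\varepsilon$-stationary point when noise and smoothness are measured in the Euclidean norm on the range $\R^m$ of $g$. We prove this bound, with absolute numerical constants, when they are measured in \emph{any} norm. One run of a single time-scale method, which knows neither the norm nor any problem constant, satisfies the bound for all norms at once. This removes a factor of up to $m$ from the guarantees obtained by tracking the inner function. It covers spaces of probability distributions and of transition matrices, in which that function cannot be tracked at a dimension-free rate. The proof rests on a martingale inequality for gradients that holds in every norm and fails for general Lipschitz maps. The result extends to any number of levels.
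\end{abstract}

\section{Introduction}

This paper concerns the sample complexity of the composition problem
\begin{equation}\label{prob}
\min_{x\in X}\ \big\{F(x)=f(g(x))\big\},
\end{equation}
where $X\subseteq\R^n$ is closed and convex, $g$ takes values in $\R^m$, and $f$ is real-valued. Both functions are smooth, and neither needs to be convex. They are accessed through a simulator, which returns unbiased estimates of $g(x)$, $\nabla g(x)$, and $\nabla f(u)$.

The intermediate space $\R^m$ does not appear in the definition of a stationary point of \eqref{prob}. Its norm is our choice, and it serves only to measure noise and smoothness. In the following examples $m$ is very large, and the natural norm is far from Euclidean.

\begin{example}[\emph{Functionals of a Controlled Distribution}]\label{ex1}
Let $g(x)=p(x)$ be a positive probability vector on $m$ outcomes, such as the trajectories of a system under a policy $x$. One draw $\zeta\sim p(x)$ gives the estimates $\mathbf 1_\zeta$ of $g(x)$ and $\mathbf 1_\zeta\nabla\log p_\zeta(x)^\top$ of $\nabla g(x)$, where $\mathbf 1_\zeta$ is a coordinate vector. In the $\ell_1$ norm the first estimate has error at most $2$, and the other constants of $g$ are controlled by moments of the first two derivatives of $\log p_\zeta(x)$.

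For $f$ to be smooth in this norm, it is enough that its first and second partial derivatives be bounded near the simplex. This holds, uniformly in $m$, for smooth functions of interaction energies $\sum K(i_1,\dots,i_r)u_{i_1}\cdots u_{i_r}$ with bounded kernels. In contrast, the Euclidean norm of a Hessian with bounded entries can be of order $m$.\hfill$\Box$
\end{example}

\begin{example}[\emph{Design of a Markov Chain}]\label{ex2}
Let $g(x)=P(x)$ be a transition matrix on $q$ states. Let $f(P)=\pi^\top(I-\gamma P)^{-1}c$ be the discounted cost, with an initial distribution $\pi$, a factor $\gamma\in(0,1)$, and $\|c\|_\infty\le1$. Measure a matrix by the largest $\ell_1$ norm of its rows. Simulating one transition from every state estimates $P(x)$ with error at most $2$. Within distance $(1-\gamma)/2$ of the stochastic matrices, the first two derivatives of $f$ are bounded by $4(1-\gamma)^{-2}$ and $16(1-\gamma)^{-3}$. None of these numbers depends on $q$. Yet an average of such sample matrices may need order $q$ terms to come close to $P(x)$.\hfill$\Box$
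\end{example}

Early complexity bounds for \eqref{prob} came from methods with two time scales \cite{WFL,WLF}. Ghadimi, Ruszczy\'nski, and Wang \cite{GRW} introduced the single time-scale method NASA. Their main theorem bounds the expectation of a squared stationarity measure by $\Oc(N^{-1/2})$ after $N$ oracle calls. The resulting complexity $\Oc(\varepsilon^{-2})$ has the order of the lower bound for single-level problems \cite{ACD}.

Later work treated more levels \cite{BGN,CSY,Rus}, projection-free steps \cite{XBG}, and relative smoothness \cite{LT}. The recent paper \cite{JYY} gives parameter-free and batch-free multilevel methods of the same complexity. The faster rate $\Oc(\varepsilon^{-3/2})$ is available for a stronger oracle, which evaluates one smooth sample function at several points \cite{JWW,ZX}.

As far as we know, the analyses for general nonconvex $f$ share one step. The method maintains an estimate $u$ of $g(x)$, and the bias of the stochastic gradient is bounded by
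\begin{equation}\label{track}
\big|\nabla g(x)^\top[\nabla f(u)-\nabla f(g(x))]\big|\le L_gL_{\nabla f}\,\|u-g(x)\|.
\end{equation}
One then proves that the tracking error $\|u-g(x)\|$ is small. In a Euclidean norm, averaging $M$ samples divides the mean squared error by $M$. In other norms a geometric factor appears, which is of order $\log m$ for $\ell_\infty$ and of order $m$ for $\ell_1$ \cite{JN}. In a general norm this approach therefore gives $\Oc(m\,\varepsilon^{-2})$. Similarly, analyses of reinforcement learning with general utilities \cite{BFH,ZNY}, which is close to Example~\ref{ex1}, require $\nabla f$ to be Lipschitz with respect to the $\ell_2$ distance between distributions.

We show that the geometry of $\R^m$ has no effect on the rate. First, we prove that averaging reduces the left side of \eqref{track} at the Euclidean speed in every norm, even when the right side stays bounded away from zero (Proposition~\ref{p:mart}). This requires no derivative of $f$ beyond the Lipschitz gradient.

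Second, we prove the rate of \cite{GRW} under its own assumptions, read in an arbitrary norm (Theorem~\ref{t:main}). The method makes one oracle call per iteration and uses no problem constants. Its guarantee is thus the best one over all norms.

Third, we show that no change of coordinates recovers this result from the Euclidean theory. There are problems on which our constants are absolute, while the noise constant arising from \eqref{track} is at least $m/4$ for every inner product (Proposition~\ref{p:sep}). It is also essential that $\nabla f$ be a gradient and not merely a Lipschitz map (Proposition~\ref{p:lip}).

Finally, we extend the rate to any number of levels, each with its own norm (Theorem~\ref{t:multi}).

Several ingredients are borrowed. The gradient filter, the projection step, and the optimality measure come from \cite{GRW}. The analysis of momentum with steps of bounded length follows \cite{CM}; such steps were used for nested problems in \cite{JYY,ZX}. Summing second-order expansions along a martingale is classical \cite{JN,Pis}, and dimension-free bounds for the \emph{values} of smooth functionals of empirical measures are known \cite{CST}. Applying that argument directly to $\nabla f$ would require one more derivative. For convex $f$ one can work with a Bregman distance, as in \cite{ZL}. Our substitute for nonconvex $f$ is built from a partial Moreau envelope, and it is inspired by the use of envelopes as potentials in \cite{DD}.

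\medskip\noindent\textbf{Notation.} The Euclidean norm on $\R^n$ is $|\cdot|$, and $\Pi_X$ is the projection onto $X$. The symbol $\|\cdot\|$ denotes an arbitrary norm on $\R^m$, with dual $\|\cdot\|_*$. For $A\in\R^{m\times n}$ let $\|A\|=\max_{|d|\le1}\|Ad\|$, so that $|A^\top s|\le\|A\|\,\|s\|_*$. For a random scalar or a random vector in $\R^n$, we write $|Y|_\E=(\E|Y|^2)^{1/2}$. We assume that $\Delta=F(x^0)-\inf_XF$ is finite.

\section{The Method}

The method updates a point $x^k$, an average $z^k$ of stochastic gradients, and an average $u^k$ of estimates $G^0,\dots,G^k$ of the inner function. Let $\Fc_k$ be generated by $G^0,\dots,G^k$ and $z^0,\dots,z^k$. Both $u^k$ and $x^{k+1}$ will be $\Fc_k$-measurable.

Fix a closed convex set $U\subseteq\R^m$ containing $g(X)$. It may be the whole space. In the examples it is the simplex or the set of stochastic matrices.

\begin{assumption}\label{a:oracle}
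In iteration $k$ the oracle returns $G^{k+1}\in U$, $J^{k+1}\in\R^{m\times n}$, and $s^{k+1}\in\R^m$. The last two are conditionally independent given $\Fc_k$, and
\begin{align*}
\E[G^{k+1}|\Fc_k]&=g(x^{k+1}),&\E\big[\|G^{k+1}-g(x^{k+1})\|^2\big|\Fc_k\big]&\le\sigma_G^2,\\
\E[J^{k+1}|\Fc_k]&=\nabla g(x^{k+1}),&\E\big[\|J^{k+1}\|^2\big|\Fc_k\big]&\le\sigma_J^2,\\
\E[s^{k+1}|\Fc_k]&=\nabla f(u^k),&\E\big[\|s^{k+1}\|_*^2\big|\Fc_k\big]&\le\sigma_s^2.
\end{align*}
An initial call returns $G^0\in U$ with $\E\|G^0-g(x^0)\|^2\le\sigma_G^2$.
\end{assumption}

\begin{method}[Nested averaging with short memory]\label{alg}\

\noindent\emph{Input:} $x^0\in X$, an even number $N\ge2$, an integer $M\ge1$, a radius $\eta>0$, and deterministic weights $w_{k,i}\ge0$ with $\sum_{i=0}^kw_{k,i}=1$.
\begin{enumerate}
\item[0.] Set $\tau=1/M$, $z^0=0$, $u^0=G^0$, and $k=0$.
\item[1.] Compute $y^k=\Pi_X(x^k-z^k)$ and $r_k=|y^k-x^k|$. Set
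\begin{equation}\label{xstep}
d^k=\frac{\eta}{\max(\eta,r_k)}\,(y^k-x^k),\qquad x^{k+1}=x^k+\tau d^k.
\end{equation}
\item[2.] Obtain $G^{k+1}$ and $J^{k+1}$ at $x^{k+1}$, and $s^{k+1}$ at $u^k$. With $H^{k+1}=[J^{k+1}]^\top s^{k+1}$, set
\begin{equation}\label{filters}
z^{k+1}=(1-\tau)z^k+\tau H^{k+1},\qquad u^{k+1}=\sum_{i=0}^{k+1}w_{k+1,i}\,G^i.
\end{equation}
\item[3.] Replace $k$ by $k+1$. If $k<N$, return to Step 1.
\item[4.] Draw $R'$ and $R''$ uniformly from $\{N/2,\dots,N-1\}$, independently of each other and of the run. Let $R=R'$ if $r_{R'}\le r_{R''}$, and $R=R''$ otherwise. Output $(x^R,z^R)$.
\end{enumerate}
\end{method}

The inner filter must spread its weight and forget old samples. We require that, for some $\omega\ge1$,
\begin{equation}\label{weights}
\sum_{i\le k-2M}w_{k,i}\le\frac1N,\qquad \sum_{i>k-2M}w_{k,i}^2\le\frac{\omega}{M}\qquad(2M\le k<N).
\end{equation}
Three filters have this property.
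\begin{itemize}
\item The \emph{window filter} takes the mean of the last $\min(M,k+1)$ samples. Here $\omega=1$.
\item The \emph{block filter} keeps $u^k=G^0$ for $k<M$. For $jM\le k<(j+1)M$ and $j\ge1$, it takes the mean of $G^{(j-1)M+1},\dots,G^{jM}$. It stores only two vectors, and again $\omega=1$.
\item The \emph{exponential filter} $u^{k+1}=(1-b\tau)u^k+b\tau G^{k+1}$ is the one used in \cite{GRW}. If $b=\frac12\ln N\in[1,M]$, then \eqref{weights} holds with $\omega=b$. Indeed, the first sum is $(1-b/M)^{2M}\le1/N$, and each weight in the second sum is at most $b/M$.
\end{itemize}

The algorithm never evaluates the norm on $\R^m$. In Example~\ref{ex1}, with the window or block filter, $u^k$ has at most $M$ atoms, and $H^{k+1}$ requires one partial derivative of $f$. No vector of length $m$ needs to be stored.

We use the optimality measure of \cite{GRW},
\begin{equation}\label{V}
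V(x,z)=|\Pi_X(x-z)-x|^2+|z-\nabla F(x)|^2.
\end{equation}
It vanishes exactly when $x$ is stationary and $z=\nabla F(x)$. Since $\Pi_X$ is nonexpansive, $|\Pi_X(x-\nabla F(x))-x|^2\le2V(x,z)$. We call a random pair \emph{$\varepsilon$-stationary} if $\E V(x,z)\le\varepsilon$.

\section{Convergence Analysis}

Smoothness is measured in the same norm as the noise.

\begin{assumption}\label{a:smooth}
There are positive constants $L_g,L_{\nabla g},L_f,L_{\nabla f}$ with the following properties.
\begin{itemize}
\item[\rm(a)] The map $g$ is differentiable on a neighborhood of $X$. For $x,x'\in X$,
\[
\|\nabla g(x)\|\le L_g,\qquad\|\nabla g(x)-\nabla g(x')\|\le L_{\nabla g}|x-x'|.
\]
\item[\rm(b)] The function $f$ is differentiable on a neighborhood of the convex set $U^+=\{u+a:\ u\in U,\ \|a\|\le L_f/L_{\nabla f}\}$. For $u,u'\in U^+$,
\[
\|\nabla f(u)\|_*\le L_f,\qquad\|\nabla f(u)-\nabla f(u')\|_*\le L_{\nabla f}\|u-u'\|.
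\]
\end{itemize}
\end{assumption}

For $U=\R^m$ and the Euclidean norm, Assumptions~\ref{a:oracle} and~\ref{a:smooth} are those of \cite{GRW}. Put
\[
L=L_g^2L_{\nabla f}+L_fL_{\nabla g},\qquad B(x,u)=\nabla g(x)^\top\nabla f(u)-\nabla F(x).
\]

\begin{lemma}\label{l:lip}
Under Assumption~\ref{a:smooth}, $\nabla F$ is $L$-Lipschitz on $X$. For $x,x'\in X$ and $u,u'\in U$, we have $|\nabla F(x)|\le L_fL_g$, $|B(x,u)|\le2L_fL_g$, and
\[
|B(x,u)-B(x',u')|\le2L|x-x'|+L_gL_{\nabla f}\|u-u'\|.
\]
\end{lemma}

\begin{proof}
The map $(x,u)\mapsto\nabla g(x)^\top\nabla f(u)$ is bounded by $L_fL_g$. It is $L_fL_{\nabla g}$-Lipschitz in $x$ and $L_gL_{\nabla f}$-Lipschitz in $u$. Substituting the $L_g$-Lipschitz function $u=g(x)$ gives the claims about $\nabla F$. The claims about $B$ follow by subtraction.
\end{proof}

The merit function of \cite{GRW} contains the term $\|u-g(x)\|^2$. For a general norm, this term has no quadratic upper expansion with a dimension-free constant. The quantity we actually need, $|B(x,u)|^2$, need not be differentiable in $u$. We replace it by an equivalent function that does have such an expansion.

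Fix $v\in U$ and a matrix $A$ with $\|A\|\le1$. Write $\Lambda=L_{\nabla f}$ and
\[
h(u)=f(u)-\langle\nabla f(v),u\rangle,\qquad D(u)=A^\top\nabla h(u)=A^\top[\nabla f(u)-\nabla f(v)].
\]
For $u\in U$, define the \emph{gap function}
\begin{equation}\label{gap}
\Gamma(u)=\max_{|d|\le L_f/\Lambda}\varphi(u,d),\qquad\varphi(u,d)=h(u)-h(u+Ad)-\Lambda|d|^2.
\end{equation}
The maximization takes place in the Euclidean space $\R^n$. This is why no property of the norm on $\R^m$ will be needed.

\begin{lemma}\label{l:gap}
Let Assumption~\ref{a:smooth}(b) hold. There is a vector $\lambda(u)$, depending continuously on $(u,v,A)$, such that for all $u,u'\in U$:
\begin{itemize}
\item[\rm(a)] $|D(u)|^2/(6\Lambda)\le\Gamma(u)\le|D(u)|^2/(2\Lambda)$;
\item[\rm(b)] $\|\lambda(u)\|_*^2\le2\Lambda\,\Gamma(u)$;
\item[\rm(c)] $\Gamma(u')\le\Gamma(u)+\langle\lambda(u),u'-u\rangle+\frac32\Lambda\|u'-u\|^2$.
\end{itemize}
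\end{lemma}

\begin{proof}
Throughout, $d$ ranges over the ball in \eqref{gap}, so all arguments of $h$ lie in $U^+$.

\textbf{1.} The function $d\mapsto h(u+Ad)$ has a $\Lambda$-Lipschitz gradient, equal to $D(u)$ at $d=0$. Hence
\[
-\langle D(u),d\rangle-\tfrac32\Lambda|d|^2\le\varphi(u,d)\le-\langle D(u),d\rangle-\tfrac12\Lambda|d|^2.
\]
Maximizing the right side gives the upper bound in (a). For the lower bound, take $d=-D(u)/(3\Lambda)$. This point is feasible because $|D(u)|\le2L_f$.

\textbf{2.} By the same Lipschitz property, $\varphi(u,\cdot)$ is strongly concave with modulus $\Lambda$. Its maximizer $d_u$ over the compact ball is unique, and therefore continuous in $(u,v,A)$. It satisfies
\begin{equation}\label{growth}
\varphi(u,d)\le\Gamma(u)-\tfrac12\Lambda|d-d_u|^2.
\end{equation}
Define $\lambda(u)=\nabla h(u)-\nabla h(u+Ad_u)$, so that $\|\lambda(u)\|_*\le\Lambda|d_u|$. Setting $d=0$ in \eqref{growth} gives $\Lambda|d_u|^2\le2\Gamma(u)$. This proves (b).

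\textbf{3.} Let $a=u'-u$. Expand $h$ from above at $u$ and from below at $u+Ad$. This gives
\begin{align*}
\varphi(u',d)&\le\varphi(u,d)+\langle\nabla h(u)-\nabla h(u+Ad),a\rangle+\Lambda\|a\|^2\\
&\le\varphi(u,d)+\langle\lambda(u),a\rangle+\Lambda|d-d_u|\,\|a\|+\Lambda\|a\|^2.
\end{align*}
Now use \eqref{growth} and $|d-d_u|\,\|a\|\le\frac12|d-d_u|^2+\frac12\|a\|^2$. The terms containing $d$ cancel, and (c) follows by maximizing over $d$.
\end{proof}

The gap function leads to our main estimate.

\begin{proposition}\label{p:mart}
Let Assumption~\ref{a:smooth}(b) hold, and let $\Gc_0\subseteq\dots\subseteq\Gc_t$ be $\sigma$-algebras. Let $v\in U$ and $A\in\R^{m\times n}$ be $\Gc_0$-measurable, with $\|A\|\le\alpha$ for a constant $\alpha>0$. For $i=1,\dots,t$, let $Y_i\in U$ be $\Gc_i$-measurable. Suppose that $\mu_i=\E[Y_i|\Gc_{i-1}]$ satisfies
\[
\|\mu_i-v\|\le\delta\quad\text{a.s.},\qquad\E\|Y_i-\mu_i\|^2\le\varsigma^2.
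\]
Let $w_i\ge0$ be deterministic weights with $\sum_iw_i\le1$, and set $u=v+\sum_iw_i(Y_i-v)$. Then
\begin{equation}\label{mart}
\big|A^\top[\nabla f(u)-\nabla f(v)]\big|_\E\le\alpha L_{\nabla f}\Big(7\delta+6\varsigma\big(\textstyle\sum_iw_i^2\big)^{1/2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
After dividing $A$ by $\alpha$, we may assume that $\alpha=1$. Let $\Gamma$ be the gap function of the pair $(v,A)$. The partial sums $u_j=v+\sum_{i\le j}w_i(Y_i-v)$ are convex combinations of points of $U$. By Lemma~\ref{l:gap}(a), $\Gamma(u_0)=0$ and $0\le\Gamma(u_j)\le2L_f^2/\Lambda$. In particular, $S=\max_{0\le j\le t}\E\Gamma(u_j)$ is finite.

Apply Lemma~\ref{l:gap}(c) to $u_{j-1}$ and $u_j$. The vector $\lambda(u_{j-1})$ is bounded and $\Gc_{j-1}$-measurable, so
\begin{align*}
\E\Gamma(u_j)-\E\Gamma(u_{j-1})&\le w_j\,\E\langle\lambda(u_{j-1}),\mu_j-v\rangle+\tfrac32\Lambda w_j^2\,\E\|Y_j-v\|^2\\
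&\le w_j\,\delta\sqrt{2\Lambda S}+3\Lambda w_j^2(\varsigma^2+\delta^2).
\end{align*}
The second line uses Lemma~\ref{l:gap}(b) and Jensen's inequality. Put $W=\sum_iw_i^2\le1$. Summing up to an index at which $S$ is attained, we obtain
\[
S\le\delta\sqrt{2\Lambda S}+3\Lambda W(\varsigma^2+\delta^2)\le\tfrac12S+4\Lambda\delta^2+3\Lambda W\varsigma^2.
\]
Thus $S\le8\Lambda\delta^2+6\Lambda W\varsigma^2$. By Lemma~\ref{l:gap}(a),
\[
\E|D(u)|^2\le6\Lambda S\le\Lambda^2(48\delta^2+36W\varsigma^2),
\]
which implies \eqref{mart}.
\end{proof}

In Proposition~\ref{p:mart} the matrix $A$ must be known before the samples are drawn. In the algorithm, $\nabla g(x^{k+1})$ depends on the samples that form $u^k$. Condition \eqref{weights} lets us replace it by an earlier Jacobian.

\begin{lemma}\label{l:bias}
Let Assumptions~\ref{a:oracle} and~\ref{a:smooth} and condition \eqref{weights} hold. Then, for $2M\le k<N$,
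\[
|B(x^{k+1},u^k)|_\E\le21L\eta+7L_gL_{\nabla f}\,\sigma_G\sqrt{\omega/M}.
\]
\end{lemma}

\begin{proof}
Let $\bar x=x^{k-2M}$, $v=g(\bar x)$, and
\[
\tilde u=v+\sum_{i>k-2M}w_{k,i}(G^i-v)\in U.
\]
Every step \eqref{xstep} has length at most $\eta/M$. Hence $|x^i-\bar x|\le2\eta$ for $k-2M<i\le k$, and $|x^{k+1}-\bar x|\le3\eta$.

Apply Proposition~\ref{p:mart} with $\Gc_j=\Fc_{k-2M+j}$, $Y_j=G^{k-2M+j}$, $A=\nabla g(\bar x)$, $\alpha=L_g$, and $\delta=2L_g\eta$. Since $L_g^2L_{\nabla f}\le L$, it yields
\[
|B(\bar x,\tilde u)|_\E\le14L\eta+6L_gL_{\nabla f}\,\sigma_G\sqrt{\omega/M}.
\]

Next, $u^k-\tilde u=\sum_{i\le k-2M}w_{k,i}(G^i-v)$, and $\|g(x^i)-v\|\le L_gN\eta$ for these indices. By Minkowski's inequality and \eqref{weights},
\[
\big(\E\|u^k-\tilde u\|^2\big)^{1/2}\le\sigma_G/N+L_g\eta.
\]
Lemma~\ref{l:lip} now gives
\[
|B(x^{k+1},u^k)-B(\bar x,\tilde u)|_\E\le7L\eta+L_gL_{\nabla f}\,\sigma_G/N.
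\]
Add the two estimates and use $1/N\le\sqrt{\omega/M}$.
\end{proof}

It remains to convert a bound on the bias into a bound on $V$. We state this step for general vectors $H^{k+1}$, because it will be used again in Section~\ref{s:multi}.

\begin{lemma}\label{l:outer}
Suppose that $\nabla F$ is $L$-Lipschitz and $|\nabla F|\le K$ on $X$. Generate $x^k$, $z^k$, and $R$ as in Algorithm~\ref{alg}, from vectors $H^k$ adapted to a filtration $\{\Fc_k\}$. Assume that
\[
\E[H^{k+1}|\Fc_k]=\nabla F(x^{k+1})+B^k,\qquad|H^{k+1}|_\E\le\sigma_H,\qquad|B^k|\le2K,
\]
and that $|B^k|_\E\le\bar B$ for $2M\le k<N$, where $\bar B\ge0$. Then
\[
\sqrt{\E V(x^R,z^R)}\le\frac{2\Delta M}{\eta N}+(1+5L)\eta+4\bar B+\frac{4\sigma_H}{\sqrt M}+\frac{30KM}{N}.
\]
\end{lemma}

\begin{proof}
\textbf{1.} We first bound $e^k=z^k-\nabla F(x^k)$. Put
\[
\xi^{i+1}=H^{i+1}-\E[H^{i+1}|\Fc_i],\qquad c^i=\frac{1-\tau}{\tau}\big[\nabla F(x^i)-\nabla F(x^{i+1})\big].
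\]
Then $|c^i|\le L\eta$, and unrolling the recursion for $z^k$ gives
\[
e^k=(1-\tau)^ke^0+\tau\sum_{i<k}(1-\tau)^{k-1-i}\big(B^i+c^i+\xi^{i+1}\big).
\]
The vectors $\xi^{i+1}$ are martingale differences in $\R^n$. Their contribution has second moment at most $\tau^2\sigma_H^2\sum_{j\ge0}(1-\tau)^{2j}\le\tau\sigma_H^2$.

The vector $e^0$ and the vectors $B^i$ with $i<2M$ have length at most $2K$. Their total weight is $\theta_k=(1-\tau)^{\max(k-2M,0)}$, with $0^0=1$. Therefore
\begin{equation}\label{ek}
|e^k|_\E\le\rho+2K\theta_k,\qquad\rho=\bar B+L\eta+\sigma_H/\sqrt M.
\end{equation}
We have $\sum_{k\ge0}\theta_k=3M$. As $\theta_k$ is nonincreasing, it follows that $\theta_k\le6M/N$ for $k\ge N/2$.

\textbf{2.} The optimality condition of the projection gives $\langle z^k,y^k-x^k\rangle\le-r_k^2$. Hence
\[
\langle z^k,d^k\rangle\le-r_k\min(r_k,\eta)\le-\eta r_k+\eta^2/4.
\]
The iterates stay in $X$, and $|d^k|\le\eta$. By smoothness,
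\[
F(x^{k+1})\le F(x^k)+\tau\eta\big(-r_k+|e^k|+\eta/4+L\eta/2\big).
\]
Let $\bar r=\frac2N\sum_{k=N/2}^{N-1}r_k$. Summing over $0\le k<N$, we get, on every sample path,
\[
\bar r\le\frac{2\Delta M}{\eta N}+(1+L)\eta+\frac2N\sum_{k=0}^{N-1}|e^k|.
\]
Together with \eqref{ek}, this implies
\begin{equation}\label{rbar}
|\bar r|_\E\le\frac{2\Delta M}{\eta N}+(1+L)\eta+2\rho+\frac{12KM}{N}.
\end{equation}

\textbf{3.} The choice of $R$ gives $r_R^2\le r_{R'}r_{R''}$, and so $\E r_R^2\le\E\bar r^2$. Also $|e^R|^2\le|e^{R'}|^2+|e^{R''}|^2$, so \eqref{ek} gives
\[
|e^R|_\E\le\sqrt2\,(\rho+12KM/N).
\]
Finally, $V(x^R,z^R)=r_R^2+|e^R|^2$, whence $\sqrt{\E V(x^R,z^R)}\le|\bar r|_\E+|e^R|_\E$. The claim follows from \eqref{rbar}, because $2+\sqrt2<4$ and $12+12\sqrt2<30$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $\|\cdot\|$ be any norm on $\R^m$, and let Assumptions~\ref{a:oracle} and~\ref{a:smooth} hold in this norm. Run Algorithm~\ref{alg} with weights satisfying \eqref{weights}, and put
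\[
\sigma=\sigma_J\sigma_s+7\sqrt\omega\,L_gL_{\nabla f}\,\sigma_G.
\]
{\rm\textbf{(a)}} For all $M$ and $\eta$,
\begin{equation}\label{main}
\sqrt{\E V(x^R,z^R)}\le\frac{2\Delta M}{\eta N}+(1+89L)\eta+\frac{4\sigma}{\sqrt M}+\frac{30L_fL_gM}{N}.
\end{equation}
{\rm\textbf{(b)}} With the window or block filter ($\omega=1$), $M=\lceil\sqrt N\rceil$, and $\eta=N^{-1/4}$,
\begin{equation}\label{rate}
\E V(x^R,z^R)\le\frac{\big(1+4\Delta+89L+4\sigma+60L_fL_gN^{-1/4}\big)^2}{\sqrt N}.
\end{equation}
{\rm\textbf{(c)}} With the exponential filter, $N\ge8$, $b=\frac12\ln N$, $M=\lceil\sqrt{N\ln N}\rceil$, and $\eta=(N^{-1}\ln N)^{1/4}$,
\[
\E V(x^R,z^R)\le C\sqrt{N^{-1}\ln N}.
\]
Here $C$ depends only on $\Delta$ and the constants in the two assumptions.
\end{theorem}

\begin{proof}
By conditional independence,
\[
\E[H^{k+1}|\Fc_k]=\nabla F(x^{k+1})+B(x^{k+1},u^k),\qquad|H^{k+1}|_\E\le\sigma_J\sigma_s.
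\]
By Lemma~\ref{l:lip}, we may apply Lemma~\ref{l:outer} with $K=L_fL_g$ and with $\bar B$ taken from Lemma~\ref{l:bias}. This gives \eqref{main}. Part (b) follows from $\sqrt N\le M\le2\sqrt N$. In part (c) we have $\omega=b\in[1,M]$, and each of $M/(\eta N)$, $\sqrt{\omega/M}$, and $M/N$ is at most $2\eta$.
\end{proof}

We make three remarks. First, the parameters in part (b) depend only on $N$. Thus \eqref{rate} remains true when its right side is replaced by the infimum over all norms on $\R^m$. The Euclidean norm gives the rate of \cite{GRW}. In Example~\ref{ex1} the $\ell_1$ norm gives a bound independent of the number of outcomes. In Example~\ref{ex2} the bound is independent of the number of states whenever $L_g$, $L_{\nabla g}$, and $\sigma_J$ are.

Second, known constants can be used to improve the bound. Take $\omega=1$, $\eta=\sqrt\varepsilon/(4+356L)$, and $M=1+\lfloor256\sigma^2/\varepsilon\rfloor$. By \eqref{main}, the output is $\varepsilon$-stationary once
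\[
N\ge M\Big(\frac{32(1+89L)\Delta}{\varepsilon}+\frac{120L_fL_g}{\sqrt\varepsilon}\Big).
\]
The leading term is of order $(1+L)\Delta\sigma^2\varepsilon^{-2}$. For $L\ge1$, this has the form of the optimal single-level complexity \cite{ACD}.

Third, the theorem of \cite{GRW} also bounds the tracking error. We retain this conclusion when the norm comes from an inner product. For the window or block filter and $k\ge M$, the vector $u^k-g(x^k)$ is a mean of $M$ martingale differences plus a term of norm at most $2L_g\eta$. Hence, for $N\ge2M$,
\[
\E\|u^R-g(x^R)\|^2\le2\big(\sigma_G/\sqrt M+2L_g\eta\big)^2,
\]
which is $\Oc(N^{-1/2})$ in part (b). For general norms no such dimension-free bound holds, and renorming the space does not rescue the estimate \eqref{track}.

\begin{proposition}\label{p:sep}
For every $m$ divisible by $4$, there is a problem \eqref{prob} for which $\Delta$ and all constants in Assumptions~\ref{a:oracle} and~\ref{a:smooth} are at most $2$ in a suitable norm, and which has the following properties. Let $\|\cdot\|'$ be any norm on $\R^m$, with corresponding constants $L_g'$, $L_{\nabla f}'$, and $\sigma_G'$.
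\begin{itemize}
\item[\rm(a)] If $u$ is a convex combination of at most $m/4$ oracle outputs $G^i$, then $L_g'L_{\nabla f}'\|u-g(x)\|'\ge1$ for every $x$.
\item[\rm(b)] If $\|\cdot\|'$ comes from an inner product, then $(L_g'L_{\nabla f}'\sigma_G')^2\ge m/4$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $q=m/2$. Write $u=(p,a)\in\R^q\times\R^q$, with the norm $\|p\|_1+\|a\|_\infty$. Let $U$ be the product of the probability simplex and $[-1,1]^q$, and let $\bar p$ be the uniform distribution. On $X=\R^{q+1}$, with coordinates $x_0,\dots,x_q$, define
\[
g(x)=(\bar p,a(x)),\qquad a_i(x)=\sin(x_0+x_i),\qquad f(p,a)=\langle p,a\rangle.
\]
The oracle returns exact derivatives and $G=(\mathbf 1_\zeta,a(x))$, with a fresh draw $\zeta\sim\bar p$. We have $\|\nabla f(p,a)\|_*=\max(\|a\|_\infty,\|p\|_1)$ and $|F|\le1$. The assumptions therefore hold with $L_g=\sigma_J=\sqrt2$ and $L_{\nabla g}=L_f=L_{\nabla f}=\sigma_G=\sigma_s=2$, and $\Delta\le2$.

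Let $u=(p,a)$ be as in (a). The probability vector $p$ has at most $q/2$ atoms, so $\|p-\bar p\|_1\ge1$. Choose $x'$ with $x_0'=0$ and $x_i'\in\{0,\pi\}$ such that $(p_i-\bar p_i)\cos x_i'=|p_i-\bar p_i|$. For every $x$, the coordinate with index $0$ of
\[
\nabla g(x')^\top[\nabla f(u)-\nabla f(g(x))]
\]
equals $\|p-\bar p\|_1$. The length of this vector is at most $L_g'L_{\nabla f}'\|u-g(x)\|'$, which proves (a).

For (b), apply (a) to the mean $u$ of $m/4$ independent samples at one point $x$. In an inner product norm, $\E(\|u-g(x)\|')^2\le4(\sigma_G')^2/m$.
\end{proof}

Proposition~\ref{p:sep} compares guarantees; it does not assert that earlier methods are slow on this problem. Its proof also shows that $\sup_x|B(x,u)|\ge1$. Thus \eqref{mart} fails if $A$ may depend on the samples, which is why our analysis needs a filter with short memory.

Estimate \eqref{track} uses only the Lipschitz continuity of the map $\nabla f$. The classical birthday argument from distribution testing (see, e.g., \cite{Pan}) shows that this property alone cannot give a dimension-free result, whatever estimator is used.

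\begin{proposition}\label{p:lip}
Let $m$ be even, let $\bar p$ be uniform on $m$ outcomes, and let $\phi(p)=\|p-\bar p\|_1$. For every estimator of $\phi(p)$ based on $N\le\sqrt m/2$ independent draws from $p$, there is a distribution $p$ for which the error is at least $1/2$ with probability at least $3/8$.
\end{proposition}

\begin{proof}
Compare $p=\bar p$, for which $\phi=0$, with $p$ uniform on a uniformly chosen set of $m/2$ outcomes, for which $\phi=1$. In both cases, the probability that some outcome is repeated is at most $N^2/m\le1/4$. Conditionally on no repetition, both samples are uniform over the $N$-tuples of distinct outcomes. The two laws thus have total variation distance at most $1/4$, and the two error probabilities of any test sum to at least $3/4$. An estimate with error below $1/2$ identifies the case.
\end{proof}

The map $\phi$ is $1$-Lipschitz in $\ell_1$, so even the scalar nested equation $x=\phi(\E\mathbf 1_\zeta)$ cannot be solved at a dimension-free rate. Its solution is the unique minimizer of $\max(\phi(p)-x,0)+x/2$. The same obstruction therefore applies to nonsmooth convex outer functions.

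\section{Compositions with Several Levels}\label{s:multi}

We now let $F=f\circ g_T\circ\dots\circ g_1$. The map $g_j$ takes values in $\R^{m_j}$, and each of these spaces has its own arbitrary norm. Jacobians are measured in the induced operator norms. Write $f_j=f\circ g_T\circ\dots\circ g_{j+1}$, so that $f_0=F$ and $f_T=f$.

\begin{assumption}\label{a:multi}
The gradient $\nabla F$ is $L$-Lipschitz on $X$. There are closed convex sets $U_0=X,U_1,\dots,U_T$ such that, for $j=1,\dots,T$:
\begin{itemize}
\item[\rm(a)] $g_j(U_{j-1})\subseteq U_j$, and $g_j$ is differentiable with $\|\nabla g_j\|\le L_{g_j}$ on $U_{j-1}$, where $L_{g_j}>0$;
\item[\rm(b)] $f_j$ satisfies Assumption~\ref{a:smooth}(b) relative to $U_j$, with constants $L_{f_j}$ and $L_{\nabla f_j}$.
\end{itemize}
Conditionally on all earlier calls, each oracle call is unbiased and obeys the following bounds. Estimates of $g_j$ lie in $U_j$ and have mean squared error at most $\sigma_{G_j}^2$. Estimates of $\nabla g_j$ and $\nabla f$ have second moments at most $\sigma_{J_j}^2$ and $\sigma_s^2$.
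\end{assumption}

If all the functions and their derivatives are globally Lipschitz, the smoothness conditions hold with $U_j=\R^{m_j}$. This follows by repeating the calculation in Lemma~\ref{l:lip}, and the resulting constants do not involve the dimensions.

A \emph{forward pass} from $x$ sets $u_0=x$ and then, for $j=1,\dots,T$ in turn, lets $u_j$ be the mean of $M$ estimates of $g_j(u_{j-1})$.

\begin{method}[Several levels]\label{alg2}
Divide the iterations of Algorithm~\ref{alg} into blocks of length $M$. Omit $G^0$ and the inner filter, and replace Step 2 as follows.
\begin{enumerate}
\item[2$'$.] Make the next $T$ value calls of the forward pass from the first iterate of the current block. In the first block, set $H^{k+1}=0$. In later blocks, let $(u_0,\dots,u_T)$ be the pass completed in the preceding block. Obtain, one after another, estimates $J_j$ of $\nabla g_j(u_{j-1})$ and $s$ of $\nabla f(u_T)$, and set $H^{k+1}=J_1^\top\cdots J_T^\top s$. Update $z^{k+1}$ by \eqref{filters}.
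\end{enumerate}
\end{method}

Each iteration uses at most $2T+1$ estimates. Unlike Algorithm~\ref{alg}, this method samples repeatedly at the same points.

\begin{theorem}\label{t:multi}
Let Assumption~\ref{a:multi} hold. Put $K_j=L_{g_1}\cdots L_{g_j}$ and
\[
\sigma=\sigma_s\prod_{j=1}^T\sigma_{J_j}+6\sum_{j=1}^TK_jL_{\nabla f_j}\sigma_{G_j}.
\]
Then the output of Algorithm~\ref{alg2} satisfies
\[
\sqrt{\E V(x^R,z^R)}\le\frac{2\Delta M}{\eta N}+(1+13L)\eta+\frac{4\sigma}{\sqrt M}+\frac{30L_{f_T}K_TM}{N}.
\]
In particular, $M=\lceil\sqrt N\rceil$ and $\eta=N^{-1/4}$ give $\E V(x^R,z^R)=\Oc(N^{-1/2})$, with no dependence on $m_1,\dots,m_T$.
\end{theorem}

\begin{proof}
Consider a forward pass, and let $A_0=I$ and $A_j=\nabla g_j(u_{j-1})A_{j-1}$. By the chain rule,
\[
A_j^\top\nabla f_j(g_j(u_{j-1}))=A_{j-1}^\top\nabla f_{j-1}(u_{j-1}).
\]
Consequently,
\[
A_T^\top\nabla f(u_T)-\nabla F(u_0)=\sum_{j=1}^TA_j^\top\big[\nabla f_j(u_j)-\nabla f_j(g_j(u_{j-1}))\big].
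\]
The matrix $A_j$ has norm at most $K_j$. Both $A_j$ and $v=g_j(u_{j-1})$ are determined before the samples forming $u_j$ are drawn. Proposition~\ref{p:mart}, with $\delta=0$ and $w_i=1/M$, bounds the $j$th term in $|\cdot|_\E$ by $6K_jL_{\nabla f_j}\sigma_{G_j}/\sqrt M$.

Let $\Fc_k$ be generated by all calls made before iteration $k$. After the first block, successive conditioning gives
\[
\E[H^{k+1}|\Fc_k]=A_T^\top\nabla f(u_T),\qquad|H^{k+1}|_\E\le\sigma_s\prod_j\sigma_{J_j},
\]
for the pass in use. That pass satisfies $|x^{k+1}-u_0|\le2\eta$. Hence Lemma~\ref{l:outer} applies with $K=L_{f_T}K_T$ and
\[
\bar B=2L\eta+\frac{6}{\sqrt M}\sum_{j=1}^TK_jL_{\nabla f_j}\sigma_{G_j}.\qedhere
\]
\end{proof}

\section{Concluding Remarks}

Smooth nested problems can be solved at the rate $N^{-1/2}$ even when the inner function cannot be estimated accurately from the available samples. The noise and smoothness constants may be computed in whichever norm suits the problem, at every level, and the method does not need to know that norm.

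The exponent is the same as in \cite{GRW}. The gain is that the bound no longer depends on the dimension or geometry of the intermediate spaces. We do not know whether the logarithm in Theorem~\ref{t:main}(c) is necessary for the exponential filter, or whether the variance-reduced rate of \cite{JWW,ZX} also holds in every norm.

\end{document}
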